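# The exact exponential cost of robust SGLD for non-convex distributionally robust optimisation

Claude

*Autonomous unpublished manuscript*

**Abstract.** Neufeld, Ng and Zhang introduced a robust Stochastic Gradient Langevin Dynamics (SGLD) algorithm for non-convex optimisation with a transport penalty. We determine how far its iteration bound can be improved. Suppose that the data lie in a cube, the dimensions are fixed, the gradient of the loss in $\theta\in\mathbb R^d$ is bounded by $K$ and $L$-Lipschitz, the loss is Lipschitz in the data, and the ridge parameter is $\eta_1<L$. Let $N(\varepsilon)$ be the least number of iterations after which the worst-case expected excess risk stays below $\varepsilon$. The minimum is over all time-independent grids, smoothing levels, temperatures and step sizes that their theorem allows. We prove that, as $\varepsilon\to0$,
$$\log N(\varepsilon)\sim\Big(d+\frac34\Big)\frac{K^2}{2}\Big(\frac1{\eta_1}-\frac1L\Big)\frac{\log(1/\varepsilon)}{\varepsilon}.$$
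As an application, robustness more than squares the worst-case number of iterations of SGLD.

## 1. Introduction

Let $\Xi=[-1,1]^m$, let $\mu_0$ be a probability measure on $\Xi$, and let $d_c$ be the optimal transport cost for $|x-y|^p$. For a loss $U$ and $\eta_1,\eta_2>0$, the penalised distributionally robust problem is
$$\text{minimise }\ \mathbb R^d\ni\theta\mapsto u(\theta):=\sup_{\mu\in\mathcal P(\Xi)}\Big(\int U(\theta,y)\,d\mu(y)-\frac{d_c^2(\mu_0,\mu)}{2\eta_2}\Big)+\frac{\eta_1}2|\theta|^2.\tag{1}$$
Neufeld, Ng and Zhang [10] dualise (1), smooth the inner maximum over a grid, write the multiplier as $\log\cosh\alpha$, and run SGLD on $(\theta,\alpha)$. With the constants in their Appendix A, their Algorithm 1 reaches expected excess risk $\varepsilon$ after $\exp(O(\varepsilon^{-3}\log(1/\varepsilon)))$ iterations.

Our goal is to find the best bound that any analysis and any admissible tuning of this algorithm can give. The answer is the product of two constants in the exponent.

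- At inverse temperature $\beta$, escaping a local minimum can take time about $e^{E_\star\beta}$, where $E_\star=\frac{K^2}2(\frac1{\eta_1}-\frac1L)$. The smoothing level, which appears in the exponent in [10], plays no role.
- The worst-case excess risk in equilibrium is about $(d+\frac34)\beta^{-1}\log\beta$.

The second constant compares the volume of a plateau with that of a slightly deeper minimum. The supremum in (1) can create kinks, so the minimum can have thermal width $\beta^{-1}$ in all $d+1$ variables. On the plateau the multiplier can vanish. Since $(\log\cosh\alpha)^2$ is quartic at zero, $\alpha$ then has width $\beta^{-1/4}$. The ratio of volumes is $\beta^{d+3/4}$.

The main difficulty is to prove this for the iterates themselves. At the larger admissible step sizes, available error estimates do not place them near the Gibbs measure, and discretisation bias might conceivably cancel thermal bias. We exclude this with explicit test functions that work for every grid and smoothing level.

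The analysis in [10] rests on [13]. For smooth objectives, the equilibrium upper bound with coefficient $d/2$ is due to Raginsky, Rakhlin and Telgarsky [12]. An upper bound with twice that coefficient appears for a non-smooth risk measure in [4]. The relation between barriers and spectral gaps goes back to Holley, Kusuoka and Stroock [6], and we obtain $E_\star$ from reflection coupling [2, 5]. The recent iteration bounds of Naldi, Rando, Rosasco and Villa [9] are quadratic in the log-Sobolev constant, which would lose a factor of at least two in our exponent. We know of no earlier lower bound for robust SGLD. Ours uses the idea of an entropic barrier [14] and the perturbed test function method [7].

The results concern this algorithm with constant parameters. They are not lower bounds for problem (1) itself, and they do not cover cooling schedules.

Section 2 states the results and Section 3 compares robust with vanilla SGLD. Section 4 reduces the main results to auxiliary statements. Sections 5 and 6 contain the remaining proofs.

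**Notation.** We write $\theta^i$ for the coordinates of $\theta$. Positive constants $c,C$ may depend on the data in Assumption 1 and on auxiliary parameters $\kappa,\varsigma$. They never depend on the instance, the tuning, $n$ or $\varepsilon$.

## 2. Assumptions and main results

### 2.1. Problem Statement

By [1, Theorem 2.4], as applied in [10, Section 4.1],
$$u(\theta)=\inf_{a\ge0}\Big\{\int\sup_{y\in\Xi}\big(U(\theta,y)-a|x-y|^p\big)\,d\mu_0(x)+\frac{\eta_2}2a^2\Big\}+\frac{\eta_1}2|\theta|^2.\tag{2}$$
Put $\Xi_j=\Xi\cap2^{-j}\mathbb Z^m$, $\iota=\log\cosh$, and
$$w(\theta,a,x)=\delta\log\Big(\frac1{|\Xi_j|}\sum_{y\in\Xi_j}e^{(U(\theta,y)-a|x-y|^p)/\delta}\Big)+\frac{\eta_1}2|\theta|^2+\frac{\eta_2}2a^2 .$$
We call the normalised summands the *softmax weights*. For $z=(\theta,\alpha)$ let $H(z,x)=\nabla_z\,w(\theta,\iota(\alpha),x)$. Robust SGLD is the recursion
$$z_{n+1}=z_n-\lambda H(z_n,X_{n+1})+\sqrt{2\lambda/\beta}\,G_{n+1},\tag{3}$$
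where the $X_n\sim\mu_0$ and the standard Gaussian vectors $G_n$ are all independent.

### 2.2. Assumptions

**Assumption 1.** The numbers $d,m,p\ge1$, $\eta_1,\eta_2,K,J>0$ and $L>\eta_1$ are fixed, as is the starting point $z_0\in\mathbb R^{d+1}$.

**Assumption 2.** An *instance* is a pair $(U,\mu_0)$ such that $|\nabla_\theta U|\le K$, the map $\nabla_\theta U$ is $L$-Lipschitz in $\theta$, and
$$|U(\theta,y)-U(\theta,y')|\le J(1+|\theta|)|y-y'|.$$

**Assumption 3.** A *tuning* consists of an integer $j\ge1$, numbers $\delta,\beta>0$, and a step size $0<\lambda<\lambda_{\max,\delta}$, where $\lambda_{\max,\delta}$ is the threshold of [10, Appendix B].

Instances and tunings thus satisfy the hypotheses of [10] on a cube. If $L\le\eta_1$, then $u$ is convex. Of the explicit threshold we use only that
$$c\min\{1,\delta^2\}\le\lambda_{\max,\delta}\le\min\{1/\eta_1,\,1/\eta_2,\,C\delta^2\}.\tag{4}$$

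### 2.3. Main Result

For a given tuning, set
$$\mathcal R_n=\sup_{(U,\mu_0)}\big(\mathbb E[u(\theta_n)]-\inf u\big),\qquad E_\star=\frac{K^2}2\Big(\frac1{\eta_1}-\frac1L\Big).$$
Let $N(\varepsilon)$ be the least $n$ such that some tuning has $\mathcal R_k\le\varepsilon$ for all $k\ge n$.

**Theorem 2.1 (lower bound).** Let Assumptions 1–3 hold and let $\kappa\in(0,1)$. For all sufficiently small $\varepsilon$, every tuning with $\mathcal R_k\le\varepsilon$ for all $k\ge n$ satisfies
$$\beta\ge\Big(d+\frac34-\kappa\Big)\frac{\log(1/\varepsilon)}\varepsilon\qquad\text{and}\qquad\lambda n\ge e^{(1-\kappa)E_\star\beta}.$$

**Theorem 2.2 (upper bound).** Let Assumptions 1–3 hold. There is $C$ such that, if $\beta\ge2$, $\lambda\le(C(\beta+1/\delta))^{-6d-26}$ and $\lambda n\ge\beta^6e^{E_\star\beta}$, then
$$\mathcal R_n\le\frac{(d+\frac34)\log\beta+C}\beta+C(\delta j+2^{-j}).$$

**Corollary 2.3.** Under Assumptions 1–3,
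$$\lim_{\varepsilon\to0}\frac{\varepsilon\log N(\varepsilon)}{\log(1/\varepsilon)}=\Big(d+\frac34\Big)E_\star .$$

The limit does not depend on $m,p,J,\eta_2$ or $z_0$. These results are proved in Section 4.5.

## 3. Application

Vanilla SGLD is (3) on $\mathbb R^d$ with $H(\theta,x)=\nabla_\theta U(\theta,x)+\eta_1\theta$. Its objective is the nominal risk
$$u_0(\theta)=\int U(\theta,x)\,d\mu_0(x)+\frac{\eta_1}2|\theta|^2.$$
Define $N_0(\varepsilon)$ in the same way as $N(\varepsilon)$, with the same instances, with $u_0$ in place of $u$, and with arbitrary $\beta,\lambda>0$.

**Proposition 3.1.** Under Assumptions 1–3, as $\varepsilon\to0$,
$$N(\varepsilon)\ge N_0(\varepsilon)^{2+\frac3{2d}-o(1)}.$$

*Proof.* See Section 5. ∎

This counts iterations only. The cost of summing over the grid in each iteration comes in addition.

## 4. Proof Overview of Main Results

The statements in Sections 4.1–4.4 are proved in Section 6.

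### 4.1. A Priori Estimates

Consider (3) on $\mathbb R^D$ under the following condition.

**(S)** We have $\beta\ge1$ and $H(z,x)=Az+B(z,x)$, where $A$ is a fixed positive diagonal matrix and $|B|\le C$. Moreover $\int H(\cdot,x)\,d\mu_0(x)=\nabla v$ is Lipschitz.

Since $\iota(\alpha)\iota'(\alpha)-\alpha$ is bounded, robust SGLD with $\beta\geq1$ satisfies (S) with $A=\operatorname{diag}(\eta_1,\dots,\eta_1,\eta_2)$. The Lipschitz constant of $\nabla v$ is at most $C(1+1/\delta)$ [10, Proposition 4.7 and Appendix B].

Let $Q_t$ be the diffusion semigroup with generator $\beta^{-1}\Delta-\nabla v\cdot\nabla$, and let $\pi\propto e^{-\beta v}$.

**Lemma 4.1.** Assume (S) and $\lambda|A|\le1$.

(i) For all $n$ and $t\ge0$, we have $\mathbb P(|z_n|>|z_0|+C+t)\le Ce^{-c\beta t^2}$. The same bound holds for the diffusion and for $\pi$.

(ii) We have $|Q_1f(z)|\le e^{C\beta(1+|z|^2)}\|f\|_{L^2(\pi)}$.

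### 4.2. Hard Instances

**Lemma 4.2.** If $\limsup_n\mathcal R_n\le\varepsilon\le1/2$, then $\beta\ge d/(2\varepsilon)$ and $\lambda\le C\varepsilon$.

**Proposition 4.3.** For each $\kappa\in(0,1)$ there is $c>0$ such that $\mathcal R_n\ge c$ whenever $\lambda\le c$, $\beta\ge1/c$ and $\lambda n\le e^{(1-\kappa)E_\star\beta}$.

The next statement is the core of the lower bound.

**Proposition 4.4.** As $\beta\to\infty$, uniformly over tunings with $\lambda\beta\le\log^2\beta$,
$$\limsup_n\mathcal R_n\ge\Big(d+\frac34-o(1)\Big)\frac{\log\beta}\beta .$$

### 4.3. The Gibbs Measure

**Proposition 4.5.** For robust SGLD, every instance and every $\beta\ge2$,
$$\int u\,d\pi-\inf u\le\frac{(d+\frac34)\log\beta+C}\beta+C(\delta j+2^{-j}).$$
Moreover, $\operatorname{Var}_\pi f\le C\beta^3e^{E_\star\beta}\int|\nabla f|^2d\pi$ for all $f\in H^1(\pi)$ that are even in $\alpha$.

### 4.4. From the Diffusion to the Algorithm

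**Proposition 4.6.** Assume (S). Let $\Lambda$ be at least $\beta$, the Lipschitz constant of $\nabla v$, and a sufficiently large constant. If $|z_0|\le\Lambda/2$ and $1\le\lambda n\le e^\Lambda$, then every measurable $f$ with values in $[0,1]$ satisfies
$$|\mathbb Ef(z_n)-Q_{\lambda n}f(z_0)|\le\Lambda^{3D+8}\sqrt\lambda+e^{-\Lambda}.$$

### 4.5. Proof of Main Results in Section 2

***Proof of Theorem 2.1.*** Lemma 4.2 gives $\beta\ge d/(2\varepsilon)$ and $\lambda\le C\varepsilon$. Proposition 4.3 then gives the bound on $\lambda n$.

For the bound on $\beta$ we may assume $\beta\le(d+1)\varepsilon^{-1}\log(1/\varepsilon)$. Then $\lambda\beta\le\log^2\beta$ for small $\varepsilon$, and Proposition 4.4 gives
$$\beta\varepsilon\ge\big(d+\tfrac34-o(1)\big)\log\beta\ge\big(d+\tfrac34-o(1)\big)\log(1/\varepsilon).\qquad∎$$

***Proof of Theorem 2.2.*** Let $n_0=\lceil\beta^6e^{E_\star\beta}/\lambda\rceil\le n$. Take $\Lambda=C(\beta+1/\delta)$ with $C$ so large that Proposition 4.6 applies to $n_0$ steps. By Lemma 4.1(i), $|z_{n-n_0}|\le C$ except with probability $Ce^{-c\beta}$.

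Let $f$ be a function of $\theta$ with values in $[0,1]$. The semigroup preserves evenness in $\alpha$. So Proposition 4.5 and Lemma 4.1(ii) give
$$|Q_{\lambda n_0}f(z)-\pi(f)|\le e^{C\beta-c\beta^2}\qquad(|z|\le C).$$
Apply Proposition 4.6 from time $n-n_0$, with $D=d+1$. It follows that the law of $\theta_n$ is within $C\beta^{-2}$ of the $\theta$-marginal of $\pi$ in total variation.

Both laws have bounded fourth moments, and $0\le u-\inf u\le C(1+|\theta|^2)$. By Cauchy–Schwarz, their means of $u$ differ by at most $C/\beta$. Proposition 4.5 completes the proof. ∎

***Proof of Corollary 2.3.*** The lower bound follows from Theorem 2.1 and $\lambda\le C$. For the upper bound, use Theorem 2.2 with
$$\beta=\big(d+\tfrac34+\kappa\big)\varepsilon^{-1}\log(1/\varepsilon),\qquad j=\lceil\log_2\beta\rceil,\qquad\delta=1/(\beta j).$$
By (4) we may take $\log(1/\lambda)=O(\log\beta)$. Hence $\log N(\varepsilon)\le E_\star\beta+O(\log\beta)$. Let $\kappa\to0$. ∎

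## 5. Proof of Statements in Section 3

The following consequence of reflection coupling is also used in Section 6.

**Lemma 5.1.** Let $f$ be $K$-Lipschitz with $f+\frac L2|\theta|^2$ convex. For $\beta\ge1$, the probability measure proportional to $\exp(-\beta(f+\frac{\eta_1}2|\theta|^2))$ has Poincaré constant at most $Ce^{E_\star\beta}$.

*Proof.* We use [5, Theorem 1 and Corollary 2] in the following form. Let $\nabla\Psi$ be Lipschitz, and suppose that
$$\langle\nabla\Psi(x)-\nabla\Psi(y),x-y\rangle\ge k(|x-y|)\,|x-y|^2$$
for a bounded continuous $k$. Suppose also that $k\ge0$ on $[R_0,\infty)$ and $k\ge8/(R_1(R_1-R_0))$ on $[R_1,\infty)$, where $R_1>R_0$. Then the diffusion with generator $\frac12(\Delta-\nabla\Psi\cdot\nabla)$ contracts the Wasserstein-1 distance, up to a constant prefactor, at rate at least
$$2R_1^{-2}\exp\Big(-\frac14\int_0^{R_0}rk^-(r)\,dr\Big).$$
By the spectral theorem, applied to Lipschitz functions, its spectral gap is at least this rate.

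Mollifying $f$ at scale $1/\beta$ preserves the hypotheses and changes the Poincaré constant by a bounded factor. Take
$$k(r)=\beta\big(\eta_1-\min\{L,2K/r\}\big),\qquad R_0=2K/\eta_1,\qquad R_1=2R_0+4/\sqrt{\eta_1}.$$
Then $\frac14\int_0^{R_0}rk^-(r)\,dr=E_\star\beta$. ∎

***Proof of Proposition 3.1.*** Vanilla SGLD satisfies (S) with $v=u_0$, and Lemma 5.1 applies to $\pi$. Smoothness gives $\int e^{-\beta(u_0-\min u_0)}\ge c\beta^{-d/2}$, while $\int e^{-(u_0-\min u_0)}\le C$. Hence
$$\pi(u_0-\min u_0>t)\le C\beta^{d/2}e^{-(\beta-1)t}.$$
The equilibrium excess risk is therefore at most $(\frac d2\log\beta+C)/\beta$, as in [12]. The upper-bound arguments of Section 4.5, with $\Lambda=C\beta$, now give
$$\log N_0(\varepsilon)\le\big(\tfrac d2+o(1)\big)E_\star\,\varepsilon^{-1}\log(1/\varepsilon).$$
Compare this with Corollary 2.3. ∎

## 6. Proof of Statements in Section 4

Throughout, $\sigma=\sqrt{2\lambda/\beta}$, $G$ is a standard Gaussian, and $P$ is the transition operator of (3).

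### Proof of Lemma 4.1

(i) By variation of constants, $z_n$ is the sum of a vector of norm at most $|z_0|+C$ and a centred Gaussian with covariance at most $(C/\beta)I$. The same holds for the diffusion. Letting time tend to infinity gives the bound for $\pi$.

(ii) Let $q(z,\cdot)$ be the time-one density of the Ornstein–Uhlenbeck process with drift $-Az$ and the same noise. Girsanov's theorem and Cauchy–Schwarz give
$$|Q_1f(z)|^2\le e^{C\beta}\int|f(y)|^2q(z,y)\,dy.$$
By (S), $\pi(y)\ge\exp(-\frac\beta2\langle y,Ay\rangle-C\beta(1+|y|))$. The covariance of $q$ is $(I-e^{-2A})(\beta A)^{-1}$. Completing the square gives $q(z,y)/\pi(y)\le e^{C\beta(1+|z|^2)}$. ∎

### Proof of Lemma 4.2

For $U=0$ the excess risk converges to $d/(\beta(2-\lambda\eta_1))$. Hence $\beta\ge d/(2\varepsilon)\ge1$.

Next let $\delta'=\min\{1,\delta\}$, $x_0=2^{-j-1}$ and $\varsigma=\min\{1,K,J/2,\eta_1\}$. Put $r=c_0\delta'$ for a small constant $c_0$. Let $\mu_0$ be the point mass at $x_0e_1$, and let
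$$U(\theta,y)=\varsigma\,(r-|y_1-x_0|)_+\,(1+\sin\theta^1).$$
Then $u=\varsigma r(1+\sin\theta^1)+\frac{\eta_1}2|\theta|^2$, which is convex. Evaluating at $-(\varsigma r/\eta_1)e_1$ gives $\inf u\le\varsigma r-\varsigma^2r^2/(3\eta_1)$.

By Lemma 4.1, $|\alpha_n|\le C$ with probability at least $7/8$. On this event, along each grid line parallel to $e_1$, the softmax weights in the slab $|y_1-x_0|\le\delta'/2$ agree up to a bounded factor. The slab $|y_1-x_0|<r$ contains at most $4r2^j$ points of the line. If it contains any, the wider slab contains at least $\delta'2^j/2$. So for small $c_0$ the narrow slab has expected softmax weight at most $1/4$.

Taking expectations in (3) gives $\limsup_n|\mathbb E\theta_n^1|\le\varsigma r/(4\eta_1)$. By Jensen's inequality, $\varepsilon\ge\varsigma^2r^2/(12\eta_1)$. Now use (4). ∎

### Proof of Proposition 4.3

By reflection, assume $\theta_0^1\ge0$. Fix a small $\varsigma>0$ and take $U=f(\theta^1)$, where
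$$f(-\varsigma^2)=0,\qquad f'(t)=-\max\{-K,\min\{L(t+\varsigma^2),K-\varsigma\}\}.$$
The first coordinate follows the chain $t\mapsto t-\lambda\phi'(t)+\sigma G$, with $\phi=f+\eta_1t^2/2$. The function $\phi$ has a local maximum at $t_0=-L\varsigma^2/(L-\eta_1)<-\varsigma^2$. Its minima are $t_-=-K/\eta_1$ and $t_+=(K-\varsigma)/\eta_1$, with
$$\phi(t_-)=-E_\star+K\varsigma^2,\qquad\phi(t_+)=-(1-\varsigma/K)^2E_\star-(K-\varsigma)\varsigma^2 .$$
Thus the excess risk is at least $c$ on $\{\theta^1\ge-\varsigma^2\}$.

Let $\psi=\phi-\phi(t_+)$ on $[t_0,t_+]$, extended by constants, and let $V=e^{(1-\varsigma)\beta\psi}$. Then $\psi$ is $C^1$ and non-increasing, with $\psi''\le\eta_1$. We use the identity
$$\mathbb Ee^{xG+yG^2}=(1-2y)^{-1/2}e^{x^2/(2-4y)}.$$
For small $\lambda$ and $t\in[-\varsigma^2,t_+]$ it gives
$$PV(t)\le V(t)\exp\big(\lambda(4\eta_1-\varsigma\beta\phi'(t)^2/4)\big).$$
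For large $\beta$, the exponent is positive only within $C\beta^{-1/2}$ of $t_+$, where $V\le C$. For $t>t_+$, monotonicity gives $PV(t)\le PV(t_+)$. Hence $PV\le V+C\lambda$ on $[-\varsigma^2,\infty)$. Optional stopping yields
$$\mathbb P\Big(\min_{k\le n}\theta_k^1<-\varsigma^2\Big)\le\frac{V(0)+C\lambda n}{V(-\varsigma^2)}\le e^{-c\beta}+C\lambda n\,e^{-(1-\varsigma)(1-\varsigma/K)^2E_\star\beta}.$$
This is at most $1/2$ if $\varsigma$ is small in terms of $\kappa$ and $\beta$ is large. ∎

### Proof of Proposition 4.4

Fix $\kappa\in(0,1/10)$ and put
$$\ell=\log\beta,\quad\gamma=\beta^{-\kappa},\quad h_0=(1-4\kappa)\frac\ell\beta,\quad R=\frac K{16\eta_1\sqrt d},\quad t_*=6R.$$
Note that $\sigma\le2\ell/\beta$.

**Step 1: the instance.** We use the following ingredients.

- *A plateau:* $\phi_0(t)=\frac{\eta_1}2(|t|-8R)_+^2$.
- *A well:* $h(t)=-(h_0+\gamma^3(t-t_*))\,\chi_0((t-t_*)/\gamma)$. Here $\chi_0$ is smooth, $[0,1]$-valued and supported in $[-1,1]$, with $\chi_0(0)=1$. Thus $|h'|\le C\gamma^3$ and $|h''|\le C\gamma^2$.
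- *A wall:* $\omega(t)=\gamma^2\omega_0(t-t_*)$. Here $\omega_0$ is smooth and non-decreasing, equals the identity near $0$, and has derivative supported in $[-R,R]$.
- *Scenarios:* a $(C/\gamma)$-Lipschitz map $s:[-1,1]\to[0,1]^d$ that vanishes on $[-1,0]$. It visits every vertex of $[0,1]^d$ both on $(0,\eta_2\gamma)$ and on $[1/2,1]$.
- *A funnel:* $g(\theta)=\beta^{-\zeta(|\theta|)}$. Here $\zeta$ is smooth, equals $\frac12-\kappa$ on $[0,R]$ and $\kappa$ on $[2R,\infty)$, and has $\zeta'<0$ in between.
- *A tilt:* $T=(\frac32-3\kappa)\beta^{-1}\log(\gamma/g)\ge0$.

Let $\mu_0$ be the point mass at $0$, and let
$$U(\theta,y)=\sum_{i=1}^d\Big[\phi_0(\theta^i)-\frac{\eta_1}2(\theta^i)^2+h(\theta^i)+s_i(y_1)\omega(\theta^i)\Big]+g|y|^p-\frac{\eta_2}2g^2+T.$$
The first two terms in the sum together have an $\eta_1$-Lipschitz gradient of norm at most $K/2$. For all other terms, the constants in Assumption 2 are $o(1)$. So this is an instance for large $\beta$.

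Here $d_c(\mu_0,\mu)=\int|y|^pd\mu$, and $gd_c-d_c^2/(2\eta_2)$ is largest at $d_c=\eta_2g$. A two-point measure attains this value of $d_c$ while also maximising $\sum_is_i\omega(\theta^i)$. For $|\theta|\le2R$ use the points $0$ and $-e_1$. Otherwise $g=\gamma$, and we use the two visits of $s$ to the best vertex. Hence
$$u(\theta)=\sum_i(\phi_0+h+\omega_+)(\theta^i)+T(\theta),\qquad\inf u=-dh_0.\tag{5}$$

Let $\nu$ be a weak limit point of the time-averaged laws of $z_n$. It is invariant and obeys the tail bound of Lemma 4.1. Moreover,
$$\int u\,d\nu-\inf u\le\limsup_n\mathcal R_n.$$

**Step 2: the wells have little mass.** Fix $i$ and $\varrho\in(0,R)$. The constants $c,C$ in this step do not depend on $\varrho$. Put $r_0=h_0/\gamma^3$, so that $\sigma\ll r_0\ll\gamma$, and
$$J_1=[t_*-\varrho,\,t_*-r_0],\qquad J_2=[t_*-r_0,\,t_*+r_0].$$
Let $\chi$ be the continuous piecewise linear function that rises from $0$ to $2$ on $[3R,4R]$, falls by $1$ on each of $J_1$ and $J_2$, and is otherwise constant. Set $\Phi(t)=-\int_{-\infty}^te^{\beta h}\chi$.

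Suppose $t=\theta^i\in[2R,7R]$. Since $s_i\omega'\ge0$, the next value of this coordinate is at most $t+\xi$, where $\xi=-\lambda h'(t)+\sigma G$. This holds whatever the softmax weights are. As $\Phi$ is non-increasing,
$$P\Phi-\Phi\ge-\chi(t)\,\mathbb E\int_0^\xi e^{\beta h(t+x)}dx+\mathbb E\int_0^\xi e^{\beta h(t+x)}\big(\chi(t)-\chi(t+x)\big)dx.\tag{6}$$
We have $|\xi|\le\sigma(1+|G|)$. For $|x|\le|\xi|$,
$$|\beta h'(t)x|\le1+|G|,\qquad\beta\,|h(t+x)-h(t)-h'(t)x|\le C\gamma^2\lambda(1+G^2).$$
The Gaussian identity $\mathbb Ee^{\beta h'(t)\xi}=1$ gives $\mathbb E\int_0^\xi e^{\beta h'(t)x}dx=0$, and this also holds when $h'(t)=0$. So the first term of (6) is $\chi e^{\beta h}\,O(\gamma^2\lambda\sigma)=\chi e^{\beta h}\,o(\sigma^2)$.

In the second term, split $\chi$ into its rising and falling parts.

- The rising part contributes only if the segment from $t$ to $t+x$ meets $[3R,4R]$. Then $h(t+x)\le Cx^2$, so the contribution is at least $-C\sigma^2$.
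- The falling part contributes a non-negative amount for every $\xi$. For $t\in J_k$, with probability at least $c$, the step $\xi$ points towards the midpoint of $J_k$ and has length in $[\sigma/2,\sigma]$. So this part contributes at least $c\sigma^2e^{\beta h(t)}/|J_k|$.

Outside $J_1\cup J_2$ we have $\chi e^{\beta h}\le2$. Altogether,
$$P\Phi-\Phi\ge\sigma^2\Big(c\,e^{\beta h}\big(\varrho^{-1}1_{J_1}+r_0^{-1}1_{J_2}\big)-C\Big).$$
This also holds for $t\notin[2R,7R]$. There $\Phi$ changes in one step with probability at most $Ce^{-c/\sigma^2}$, and its oscillation is at most $e^{C\beta}=e^{2C\lambda/\sigma^2}$.

Now integrate against $\nu$. We have $h\ge0$ on $J_1$, and $h\ge-(1+\sqrt\gamma)h_0$ to the left of $t_*+\sqrt\gamma\,r_0$. Since $r_0e^{\beta h_0}\le\ell\beta^{-\kappa}$,
$$\nu\big(t_*-\varrho\le\theta^i\le t_*+\sqrt\gamma\,r_0\big)\le C\varrho+o(1).\tag{7}$$

**Step 3: a test function for the funnel.** Write $r=|\theta|$. Primes on radial functions denote derivatives in $r$. Choose $R<r_1<r_2<2R$ with $\zeta(r_2)=\frac12-2\kappa$. Let $\varphi_0$ and $\varphi_1$ be smooth steps rising from $0$ to $1$ on $[R/2,R]$ and on $[r_1,r_2]$, respectively.

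Let $\tau$ be $C^3$ and non-increasing, equal to $1$ on $(-\infty,3R]$, and equal to $(t_*-t)_+^4$ near and beyond $t_*$. Then $\tau''\ge-C\tau$. For a large constant $A_0$, define
$$F_0(r)=\int_r^\infty e^{-A_0t}\Big(\varphi_1(t)+\frac{\varphi_0(t)}\ell\Big)dt,\qquad F(\theta)=F_0(r)\prod_i\tau(\theta^i+\gamma),\qquad S=|F_0'|\,g'.$$
We claim that
$$\Delta F+\kappa S/g\ge F\,1_{\{r\ge r_2\}}-C/\ell.\tag{8}$$
For $r\ge r_2$, the cross terms in $\Delta F$ are non-negative, so $\Delta F\ge(A_0^2-CA_0-C)F\geq F$. For $r<r_2$, the left side of (8) is at least
$$e^{-A_0r}\big(\kappa\ell|\zeta'|\varphi_1-\varphi_1'\big)-C/\ell.$$
This suffices, since $\varphi_1'\le C\sqrt{\varphi_1}$ and $|\zeta'|\ge c$ on $[r_1,r_2]$.

We now add a correction that accounts for $\alpha$. Put
$$b=\iota(\alpha)-g,\qquad\bar g=1-e^{-2g},\qquad x=\frac{\sinh^2\alpha}{e^{2g}-1},\qquad\text{so that }\ e^{2b}=1+(x-1)\bar g.$$
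Let $k(x)=x-1$ for $x\le1$, and $k(x)=(1-x^{\kappa-1})/(1-\kappa)$ for $x\ge1$. Then
$$\Omega:=xk'(x)=\min\{x,x^{\kappa-1}\},\qquad|k|\le2(1-\Omega).$$
As a function of $\log x$, $k$ has bounded first and second derivatives. Define
$$\rho=\frac\ell{\beta g},\qquad\vartheta=\frac{1-\rho}{1+g'^2/\bar g}=1-o(1),\qquad\psi=\frac{\vartheta S}2,\qquad\Psi=F-\psi\,k(x).$$
The function $\psi$ and its first two derivatives are $O(\ell^Cg)$. The function $\Psi$ is bounded and $C^{1,1}$, with $|\nabla\Psi|+|\Delta\Psi|\le\ell^C$.

Steps 4 and 5 prove that, uniformly on any fixed ball $|z|\le C_1$,
$$\frac\beta\lambda(P\Psi-\Psi)\ge\Delta F+\kappa S/g-o(1).\tag{9}$$
We split a step into its drift, which leads to $z'=z-\lambda\nabla v(z)$, and its noise.

**Step 4: the drift.** Suppose first that $r\notin[R,2R]$. Then $\psi=0$ at both $z$ and $z'$. Either $F(\theta)=0$, or every coordinate that moves does so towards zero. Hence $\Psi(z')\ge\Psi(z)$.

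Now let $r\in[R,2R]$. Let $M$ be the softmax mean of $|y|^p$, and put $q=M-\eta_2g$. The weights are proportional to
$$\exp\Big(\big(\omega(0)\textstyle\sum_is_i(y_1)-b|y|^p\big)/\delta\Big),\qquad\omega(0)<0.$$
So $M$ decreases in $b$. At $b=\delta$ these numbers are at most $1$, and they are at least $c$ on the quarter of the grid where $y_1\le-1/2$. Therefore
$$b\le\delta\quad\Longrightarrow\quad M\ge c.\tag{10}$$

Along $-\nabla v$ we have $\dot r=-(qg'+T')$ and $\dot\alpha=(q-\eta_2b)\tanh\alpha$. Thus
$$\dot x=2x\big[(1+g'^2/\bar g)\,q-\eta_2b+g'T'/\bar g\big].$$
Substituting gives
$$-\nabla v\cdot\nabla\Psi=S\mathcal B-\Big(\frac32-3\kappa\Big)\frac S{\beta g}+\psi'g'kq+O(\ell^Cg/\beta),$$
where $\mathcal B=(1-\Omega+\rho\Omega)\,q+\vartheta\eta_2\Omega b$. We claim that
$$\mathcal B\ge c(1-\Omega)(M+g)+c\rho M-C\rho g.\tag{11}$$
For $x\le1$ this follows from (10) and $|b|\le(1-\Omega)g$. For $x>1$ it suffices to show that $\vartheta\Omega b\ge(1+\kappa/2)(1-\Omega)g$. There are two cases.

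- If $b\le\kappa/8$, then $\vartheta b\ge(1-\kappa/2)g(x-1)$, while $(1-\Omega)/\Omega=x^{1-\kappa}-1\le(1-\kappa)(x-1)$.
- If $b>\kappa/8$, then $x\le C/g$ gives $\Omega b\ge cg^{1-\kappa}\ge4g$.

This proves (11).

On $[R,2R]$ we have $|F_0'|\ge c/\ell$, so $g'\le C\ell S$. Hence $|\psi'g'kq|=o(1)\,S(1-\Omega)(M+g)$, which (11) absorbs.

Along the segment from $z$ to $z'$, the velocities are $\dot\theta=O(\ell\gamma)$ and $\dot\alpha=O(|\alpha|)$. So $k(x)$ has bounded first and second time derivatives, and the Taylor remainder of $\Psi$ is $O(\lambda^2\ell^C\gamma)=o(\lambda/\beta)$. We conclude that
$$\frac\beta\lambda\big(\Psi(z')-\Psi(z)\big)\ge\frac Sg\Big[c\beta g^2(1-\Omega)+c\ell M-C\ell g-\frac32+3\kappa\Big]-o(1).\tag{12}$$

**Step 5: the noise.** The quantity $\frac\beta\lambda(\mathbb E\Psi(z'+\sigma G)-\Psi(z'))$ is the mean of $\Delta\Psi(z'')$, where $z''=z'+\sigma\sqrt t\,G$ and $t$ is uniform on $[0,1]$. The event $|G|>\ell$ contributes $o(1)$. Off this event,
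$$|z''-z|\le C(\lambda+\sigma\ell).$$
This is $O(\ell^2/\beta)$, and by (4) it is also $o(\delta)$. In particular, $\Delta F$ and $S/g$ change by $o(1)$ between $z$ and $z''$.

We have $\Delta_\theta(\psi k)=o(1)$ and
$$\partial_\alpha^2k(x)=\frac{2(2xk''+k')}{e^{2g}-1}+4(x^2k''+xk').$$
The last expression is always at most $C/g$. For $x>1$ it is at most $-(3-2\kappa-o(1))\,x^{\kappa-2}/g$.

So the noise always contributes at least $\Delta F-CS/g-o(1)$. This proves (9) for $r\notin[R,2R]$, where $S=0$. It also proves (9) for $b\le\delta$, because then $c\ell M\to\infty$ in (12), by (10).

If $b>\delta$, then $x>1$ at both $z$ and $z''$. Since $|\alpha|\ge c\beta^{-1/4}$, the two values of $x$ have ratio $1+o(1)$. Using $x^{\kappa-2}\ge1-3(1-\Omega)$, the noise contributes at least
$$\Delta F+\frac Sg\Big[\frac32-\kappa-o(1)-C(1-\Omega)\Big]-o(1).$$
Add (12) and use $\beta g^2\ge\beta^{2\kappa}$. This proves (9) in the remaining case.

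**Step 6: conclusion.** Everywhere, $|P\Psi-\Psi|\le\lambda\ell^C(1+|z|)$. By the tail bound, for $C_1$ large the region $|z|>C_1$ contributes $o(1)$ to $\frac\beta\lambda\int(P\Psi-\Psi)\,d\nu=0$. Hence (8) and (9) give
$$\int_{\{r\ge r_2\}}F\,d\nu=o(1).$$
On $\{|z|\le C_1,\ \max_i\theta^i\le t_*-\varrho\}$, the function $F$ is bounded below by a positive number depending on $\varrho$. Combine this with (7) and let $\varrho\to0$. With $\nu$-probability $1-o(1)$, one of the following holds.

- We have $|\theta|\le r_2$. Then $u=T\ge(\frac34-6\kappa)\ell/\beta$.
- Some $\theta^i>t_*+\sqrt\gamma\,r_0$. Then $u\ge h_0(\gamma^{-1/2}/2-d)\ge\ell/\beta$.

By (5),
$$\limsup_n\mathcal R_n\ge\Big(d(1-4\kappa)+\frac34-6\kappa-o(1)\Big)\frac\ell\beta.$$
Since $\kappa$ is arbitrary, the proposition follows. ∎

### Proof of Proposition 4.5

Let $\bar w=\int w\,d\mu_0$ and $\bar u(\theta)=\min_{a\ge0}\bar w(\theta,a)$. The function $\bar w$ is $\eta_2$-strongly convex in $a$, and $|\partial_a\bar w-\eta_2a|\le C$. So the minimiser is $\iota(\alpha^*)$ for some $\alpha^*=\alpha^*(\theta)\in[0,C]$.

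The function $\bar w+\frac{L-\eta_1}2|\theta|^2$ is jointly convex. Hence $\bar u-\frac{\eta_1}2|\theta|^2$, which is $K$-Lipschitz, satisfies the hypotheses of Lemma 5.1. Comparison with (2) gives
$$0\le u-\bar u\le C\delta j+C(1+|\theta|)2^{-j}.\tag{13}$$

The $\theta$-marginal of $\pi$ is proportional to $e^{-\beta\bar u}I$, where $I(\theta)=\int e^{-\beta(v-\bar u)}d\alpha$. For $\alpha\ge0$, strong convexity and superadditivity of $\iota$ give $v-\bar u\ge\frac{\eta_2}2\iota(\alpha-\alpha^*)^2$. Also $|\partial_\alpha v|\le C$ on $[\alpha^*,\alpha^*+1]$. Therefore
$$c\beta^{-1}\le I\le C\beta^{-1/4}.\tag{14}$$

The minimisers of $\bar u$ lie in $|\theta|\le K/\eta_1$, and $\bar u$ is $C$-Lipschitz near them. So $\int e^{-\beta(\bar u-\min\bar u)}\ge c\beta^{-d}$. Since $\int e^{-(\bar u-\min\bar u)}\le C$, we obtain
$$\pi(\bar u-\min\bar u>t)\le\min\{1,\,C\beta^{d+3/4}e^{-(\beta-1)t}\}.$$
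Integrating in $t$ and using (13) proves the first claim.

For the second claim we use a two-scale decomposition, as in [8]. Given $\theta$, the density $\varpi$ of $|\alpha|$ is unimodal with mode $\alpha^*$, and $(\log\varpi)'\le-1$ beyond a fixed point. So the mass beyond any $t$, on the side away from $\alpha^*$, is at most $C\varpi(t)$. By Fubini,
$$\int|k|\,\varpi\le C\int|k'|\,\varpi\qquad\text{whenever }k(\alpha^*)=0.$$
Take $k=(f-f(\theta,\alpha^*))^2$ and apply Cauchy–Schwarz. For even $f$ this gives $\operatorname{Var}(f\mid\theta)\le C\,\mathbb E[|\partial_\alpha f|^2\mid\theta]$.

By Lemma 5.1 and (14), the $\theta$-marginal has Poincaré constant at most $C\beta^{3/4}e^{E_\star\beta}$. Moreover,
$$\nabla\,\mathbb E[f\mid\theta]=\mathbb E[\nabla_\theta f\mid\theta]-\beta\operatorname{Cov}(f,\nabla_\theta v\mid\theta),$$
and the covariance has norm at most $K\operatorname{Var}(f\mid\theta)^{1/2}$. The law of total variance finishes the proof. ∎

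### Proof of Proposition 4.6

As in entrywise perturbation theory for finite Markov chains [11], we control relative errors of transition probabilities. We may assume $\Lambda^{3D+8}\sqrt\lambda\le1$.

Put $\rho=e^{-3\Lambda}$. Choose multiples $0=t_0<\dots<t_I=\lambda n$ of $\lambda$ with gaps in $[1/\Lambda,3/\Lambda]$. Then $I\le\Lambda e^\Lambda$.

**Step 1: relative errors over one block.** Consider two equivalent laws of paths with the same starting point, noise coefficient $\sqrt{2/\beta}$, and drifts $b_1,b_2$. Suppose that under each law, $\beta\int|b_1-b_2|^2\le V$ except with probability $Ce^{-c\Lambda^2}$, where $\Lambda\sqrt V\le1/4$.

By Girsanov's theorem and the exponential martingale inequality, the log-density has modulus at most $2\Lambda\sqrt V$ outside an event of probability $Ce^{-c\Lambda^2}$ under each law. Hence, for bounded $k$,
$$|\mathbb E_1k-\mathbb E_2k|\le4\Lambda\sqrt V\,\mathbb E_2|k|+\rho\|k\|_\infty.\tag{15}$$

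Let $\tau$ be a block length and let $|z-z'|\le\Lambda^{-2}/14$. Shift the diffusion started at $z'$ by $(1-t/\tau)(z-z')$, and compare it with the diffusion started at $z$. Then (15) applies with $V=12\Lambda^2|z-z'|^2$, so
$$|Q_\tau k(z')-Q_\tau k(z)|\le Q_\tau|k|(z)+\rho\|k\|_\infty.\tag{16}$$

Next interpolate SGLD by Brownian motion, freezing the drift during each step, and average over the data (compare [3]). On a step starting at time $s$, the path $y$ has density
$$\int\exp\Big(-\frac\beta2\langle H(y_s,x),y_t-y_s\rangle-\frac\beta4(t-s)|H(y_s,x)|^2\Big)d\mu_0(x)$$
with respect to the driftless law. By Itô's formula, its drift in its own filtration is the mean of $-H(y_s,\cdot)$ under $\mu_0$ tilted by this exponential.

The oscillation of $H$ in $x$ is bounded. So tilting changes the mean by at most $C$ times the oscillation of the exponent. The drift therefore differs from $-\nabla v(y_t)$ by at most
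$$C\Lambda\big(|y_t-y_s|+\lambda(1+|y_s|)\big).$$

Let $|y_0|\le\Lambda$. Under either law, $\sup_{t\le\tau}|y_t|\le C\Lambda$ except with probability $Ce^{-c\Lambda^2}$, by Grönwall's inequality. On that event,
$$|y_t-y_s|\le C\lambda\Lambda+\sigma\omega_s,$$
where $\sqrt\lambda\,\omega_s$ is the largest displacement of the driving Brownian motion during the step. By Jensen's inequality, the block average of $\omega_s^2$ has a bounded exponential moment. So it is at most $\Lambda^2$ except with probability $Ce^{-c\Lambda^2}$.

Thus (15) applies with $V=C\lambda\Lambda^3$. With $\epsilon_1=C\Lambda^{5/2}\sqrt\lambda$,
$$|P^{\tau/\lambda}k(z)-Q_\tau k(z)|\le\epsilon_1\,Q_\tau|k|(z)+\rho\|k\|_\infty\qquad(|z|\le\Lambda).\tag{17}$$

**Step 2: regularity in time.** Let $|z|\le\Lambda$. By the spectral theorem and Lemma 4.1(ii), the map $t\mapsto Q_{1+t}f(z)$ extends holomorphically to $\operatorname{Re}t>0$ with modulus at most $e^{C\Lambda^3}$. On the positive axis its modulus is at most $1$.

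The three-lines theorem in $\log t$ bounds it by $C$ on the sector $|\arg t|\le\Lambda^{-3}$. By Cauchy's estimate, its derivative at real $t$ is at most $C\Lambda^3/t$. So the functions $f_i=Q_{t_I-t_i}f$ satisfy
$$\sum_{i<I}|f_{i+1}(z)-f_i(z)|\le C\Lambda+\int_1^{e^\Lambda}\frac{C\Lambda^3}t\,dt\le C\Lambda^4.\tag{18}$$

**Step 3: summing the errors.** Let $\xi_i=z_{t_i/\lambda}$. Let $I'$ be the first $i$ with $|\xi_i|>\Lambda$, capped at $I$. Put
$$s_i=Q_{t_{i+1}-t_i}\big|f_{i+1}-f_i(\xi_i)\big|(\xi_i).$$
Telescoping, (17) and Lemma 4.1(i) give
$$|\mathbb Ef(z_n)-f_0(z_0)|\le\epsilon_1\,\mathbb E\sum_{i<I'}s_i+2I\rho.\tag{19}$$

To bound the sum, let $\mathcal N$ be a $(\Lambda^{-2}/14)$-net of the ball of radius $\Lambda$, with $|\mathcal N|\le C\Lambda^{3D}$. Define $\Phi$ by $\Phi(0)=\Phi'(0)=0$ and $\Phi''(x)=1/(|x|+\rho)$. On $[-1,1]$ we have $\Phi\le4\Lambda$ and $|\Phi'|\le4\Lambda$. If $Y$ is centred with $\mathbb E|Y|=s$, then Taylor's formula and Cauchy–Schwarz give
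$$\mathbb E\Phi(x+Y)-\Phi(x)\ge\mathbb E\frac{Y^2}{2(|x|+|Y|+\rho)}\ge\frac{s^2}{2(|x|+s+\rho)}.\tag{20}$$

Consider the potential
$$W_i=\sum_{y\in\mathcal N}\Phi\big(f_i(\xi_i)-f_i(y)\big)\in[0,\,4\Lambda|\mathcal N|].$$
Let $i<I'$. First hold the centres $f_i(y)$ fixed and move $\xi_i$ by the diffusion. The increment of $f_i(\xi_i)$ is then centred, so no summand decreases in mean. For the nearest net point, (16) gives $|f_i(\xi_i)-f_i(y)|\le s_i+\rho$. By (20), that summand gains at least $(s_i-\rho)/4$.

Now replace the diffusion by SGLD using (17), and then update the centres. This gives
$$\mathbb E[W_{i+1}-W_i\mid\xi_0,\dots,\xi_i]\ge\frac{s_i-\rho}4-4\Lambda|\mathcal N|(\epsilon_1s_i+\rho)-4\Lambda\sum_{y\in\mathcal N}|f_{i+1}(y)-f_i(y)|.$$
Since $4\Lambda|\mathcal N|\epsilon_1\le1/8$, summing and using (18) yields $\mathbb E\sum_{i<I'}s_i\le C\Lambda^{3D+5}$. Insert this in (19). ∎
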